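# The degrees of freedom of complex systems: translation invariance, the maxent principle and integer exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum entropy principle (MEP) comes with a number of degrees of freedom $f$, which for complex systems need not be proportional to the system size. We determine which $f$ are possible for translation-invariant systems with finitely many states on $\mathbb Z^D$, including stationary processes. We assume that microstate probabilities depend on the parameters only through the macrostate, uniformly to leading exponential order, that this dependence is smooth and non-degenerate, and that the macrostate concentrates. Nothing is assumed about mixing, the form of the entropy, or the regularity of $f$. We prove that in a cube of side $L$ one has $f(L)=L^n\ell(L)$, with $\ell$ slowly varying and $n\in\{0,\dots,D\}$ an *integer*. If $2n>D$, the constraints are locally linear. If the multiplicity counts microstates and $n\ge1$, the extensive entropy is in the class $(c,d)=(1,D/n)$. For such counting principles we obtain the complete list of functions $f$ that grow faster than $\log L$, and realize each with a two-state system.

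## I. Introduction

Entropy measures information production, serves as an extensive thermodynamic quantity, and is the functional maximized in statistical inference [1]. Thurner, Corominas-Murtra and Hanel [2] showed by examples that the corresponding functionals $S_{\rm IT}$, $S_{\rm EXT}$ and $S_{\rm MEP}$ differ for history-dependent processes. They closed by asking whether systems can be sorted into families according to these three entropies.

Existing classifications suggest a continuum of families. A phasespace that grows like $\exp(N^\gamma)$ has an extensive entropy of class $(c,d)=(1,1/\gamma)$, for any $\gamma\in(0,1]$ [3,4], and stationary processes with such intermediate growth exponents exist [5]. On the side of inference, Hanel, Thurner and Gell-Mann [6] obtain MEPs with $f=N^{1+\nu}$ and non-linear, escort-type constraints; see also [7]. In the examples of [2], however, only two scalings appear. Bernoulli and sample space reducing (SSR) processes have $f=N$, while Pólya urns and multinomial mixtures have $f=1$.

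We show that a MEP at the level of microstates, as defined below, together with translation invariance, reduces the continuum to $D+1$ families. Stationary processes have two families, one resembling Bernoulli processes and one resembling Pólya urns. In three dimensions there is a volume law and an area law, but no exponent between them.

Two lines of work in statistics are closest. Shalizi and Rinaldo [8] characterize the exact exponential families that are consistent under passage to subsystems. They take the scaling of the free energy as a hypothesis, and ask how much depends on the exponential form. Here neither is assumed, and the scaling is the conclusion. Adenstedt [9] showed that the sample mean is not asymptotically efficient for time series with a power-law singularity of the spectrum at zero. This is a linear, one-dimensional precursor of our result.

We use the following notation. A *class* is a family of translation-invariant probability measures $P_\theta$ on $\Omega^{\mathbb Z^D}$. Here $\Omega=\{1,\dots,W\}$, and $\theta$ ranges over a non-empty open set $\Theta\subset\mathbb R^m$, $m\ge1$. A *microstate* $x$ is a configuration on a lattice cube $B$ of side $L$, with $N=L^D$ sites. Its *macrostate* is

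$$p(x)=\frac1N\sum_{t\in B}\phi(x_t),\qquad \phi:\Omega\to\mathbb R^m .$$

The main case is the histogram, with $m=W-1$. The energy per site, with $m=1$, is another. We write $p_B$ for the random macrostate in $B$ and $|\cdot|$ for the maximum norm. A positive measurable function $\ell$ is *slowly varying* if $\ell(sy)/\ell(y)\to1$ as $y\to\infty$, for every $s>0$.

Section I A defines the MEP. Section II proves that its exponent is an integer, and Section III derives the consequences for the three entropies. Section IV gives the converse, using two constructions from the appendices. Section V concludes.

### A. The maximum entropy principle of a class

In [2] the probability of a histogram is factorized as $P=MG$. The multiplicity $M$ does not involve $\theta$, and $G=\exp(-fS_{\rm cross})$ is the probability of one microstate. We require this only asymptotically, and we allow weighted microstates. The cross-entropy is denoted by $C$.

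**Definition.** A class *obeys a MEP with $f(L)>0$ degrees of freedom* if there are an open set $U\subset\mathbb R^m$, a smooth function $C$ on $U\times\Theta$, and weights $w(x)\ge0$ independent of $\theta$, with the following properties.

**(M1) Factorization.** For each $\theta$, as $L\to\infty$, uniformly over the microstates with $p(x)\in U$,

$$P_\theta(x)=w(x)\exp\{-f(L)\,[\,C(p(x)|\theta)+o(1)\,]\}. \tag{1}$$

**(M2) Prediction.** Under $P_\theta$ the macrostate converges in probability to a point $p^*(\theta)\in U$. The map $p^*$ is continuous and one-to-one.

**(M3) Non-degeneracy.** The matrix $\partial_p\partial_\theta C$ is invertible at $(p^*(\theta),\theta)$.

We speak of a *counting MEP* if, in addition, $w\in\{0,1\}$ and $\sigma(\theta)\equiv C(p^*(\theta)|\theta)>0$. The multiplicity is then the number of *admissible* microstates, those with $w=1$.

Condition (M3) is automatic when $\theta$ consists of the Lagrange multipliers of linear constraints. Bernoulli processes and the stationary SSR processes of [2] obey counting MEPs with $f=N$. The histograms of Pólya urns and mixtures have random limits, so these processes do not satisfy (M2). Note also that (M1) concerns microstates, and is stronger than a factorization of the histogram probability alone.

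## II. The exponent of the degrees of freedom

**Theorem 1.** *If a class on $\mathbb Z^D$ obeys a MEP, then*

$$f(L)=L^n\ell(L)$$

*for an integer $n\in\{0,\dots,D\}$ and a slowly varying function $\ell$.*

We call $n$ the *family* of the class. To prove the theorem we condition on an atypical microstate in a cube. The MEP then fixes the macrostate in every slightly larger cube, independently of where that cube is placed. Since macrostates are averages, these values must satisfy a linear identity, and this identity has only polynomial solutions.

### A. A conservation law

Fix $\theta$, and write $p^*=p^*(\theta)$ and $g(p)=\nabla_\theta C(p|\theta)$. We begin with two observations.

First, $f(L)\to\infty$. Take $\theta'\ne\theta$ and a compact neighborhood $V\subset U$ of $p^*(\theta')$ that excludes $p^*$. The probability of $p_B\in V$ tends to 1 under $\theta'$ and to 0 under $\theta$. By (1) the ratio of these probabilities is at most $e^{O(f(L))}$.

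Second, $p^*(\Theta)$ is open, by invariance of domain. For each $p'\in p^*(\Theta)$, (M1) and (M2) provide microstates $x_L$, one for every large $L$, with

$$w(x_L)>0,\qquad p(x_L)\to p'. \tag{2}$$

**Lemma 1.** *Let $K\subset U$ be compact and $\epsilon>0$. There are $\kappa>0$ and $L_0$ such that the following holds. Let $B\subset B'$ be cubes of sides $L'\ge L\ge L_0$, and put $F=f(L)+f(L')$. For every $x$ on $B$ with $w(x)>0$ and $p(x)\in K$,*

$$P_\theta\big[\,p_{B'}\in K,\ |f(L')g(p_{B'})-f(L)g(p(x))|>\epsilon F\ \big|\ x\,\big]\le 2m\,e^{-\kappa F}. \tag{3}$$

*The same bound holds without conditioning, with $f(L)$ replaced by $0$.*

*Proof.* Let $x'$ be the random microstate on $B'$. For $\theta'=\theta\mp he_a$, with $e_a$ a coordinate vector, put

$$Y=\frac{P_{\theta'}(x')}{P_\theta(x')}\,\frac{P_\theta(x)}{P_{\theta'}(x)} .$$

Summing over the extensions $x'$ of $x$ gives $E_\theta[Y|x]\le1$. On the event $p_{B'}\in K$, Eq. (1) and Taylor's formula give

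$$\log Y=\pm h\,[f(L')g_a(p_{B'})-f(L)g_a(p(x))]+(O(h^2)+o(1))F .$$

Choose $h$ small and then $L_0$ large, so that the last term is at most $h\epsilon F/2$ in absolute value. Markov's inequality for the $2m$ choices of $\theta'$ gives (3) with $\kappa=h\epsilon/2$. For the unconditional version use $Y=P_{\theta'}(x')/P_\theta(x')$. ∎

The unconditional version and (M2) imply $g(p^*)=0$. By (M3), $g$ has a smooth inverse $\psi$ near $0$, with $\psi(0)=p^*$ and $\psi'(0)$ invertible. From now on, $K$ is a closed ball around $p^*$ inside a neighborhood on which $g$ is a diffeomorphism. Let $K'$ be the open ball of half the radius.

For any configuration and any cubes $B\subset B'$,

$$|p_{B'}-p_B|\le 2D\max|\phi|\;(L'/L-1). \tag{4}$$

We can therefore fix $\delta>0$ such that $p_B\in K'$ and $L'\le(1+\delta)L$ imply $p_{B'}\in K$.

### B. Scaling limits

Choose $p'\in K'\cap p^*(\Theta)$ with $p'\ne p^*$, and take $x_L$ as in (2). Let $L\le L'\le(1+\delta)L$ and $\rho=f(L)/f(L')$. By Lemma 1, $x_L$ has an extension with

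$$|g(p_{B'})-\rho\,g(p(x_L))|\le o(1)(1+\rho).$$

By (4), $|g(p_{B'})-g(p(x_L))|=O(L'/L-1)$. Since $g(p')\neq0$, it follows that $\rho$ is bounded and that, for a constant $A$,

$$|f(L)/f(L')-1|\le A\,(L'/L-1)+o(1), \tag{5}$$

uniformly in $L'$. Define

$$u_L(s)=s^D\,\frac{f(L)}{f(\lfloor sL\rfloor)} . \tag{6}$$

Chaining (5) over finitely many small steps shows that on each compact subset of $(0,\infty)$ the functions $\log u_L$ are uniformly Lipschitz, up to an error $o(1)$. They vanish at $s=1$. By the Arzelà–Ascoli argument, every sequence $L\to\infty$ has a subsequence along which $u_L$ converges locally uniformly to a positive continuous function.

Let $\mathcal U$ be the set of these limits. Replacing $L$ by $\lfloor s_0L\rfloor$ shows that

$$u\in\mathcal U\quad\Longrightarrow\quad u(s_0\,\cdot)/u(s_0)\in\mathcal U\qquad(s_0>0). \tag{7}$$

### C. Scaling limits are polynomials

A cube $B=\prod_a[\alpha_a,\beta_a)$ has $r=2^D$ corners $y_v(B)$, indexed by $v\in\{0,1\}^D$. The $a$-th coordinate of $y_v$ is $\alpha_a$ if $v_a=0$, and $\beta_a$ if $v_a=1$.

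Fix an integer $b\ge 1$. Let $T_v$ increase the side of a cube by $b$ while keeping the corner $v$ fixed. Thus $\beta_a\mapsto\beta_a+b$ if $v_a=0$, and $\alpha_a\mapsto\alpha_a-b$ if $v_a=1$. These operations commute. For $J\subset\{0,1\}^D$ put $T_J=\prod_{v\in J}T_v$. The cube $T_JB$ contains $B$ and has side $L+|J|b$.

**Lemma 2.** $\ \sum_J(-1)^{|J|}\,\mathbf 1_{T_JB}=0$.

*Proof.* Expanding the product of the indicators of the $D$ intervals gives

$$\mathbf 1_{T_JB}(t)=\sum_v(-1)^{v_1+\dots+v_D}\,\mathbf 1[\,t\ge y_v(T_JB)\,],$$

where $\ge$ is meant coordinatewise. The corner $y_v(T_JB)$ does not depend on whether $v\in J$. For each $v$, the terms of the sum over $J$ therefore cancel in pairs. ∎

This way of eliminating unknown functions by finite differences is familiar from characterization problems in statistics [10]. Multiplying by $\phi(x_t)-p^*$ and summing over $t$, we obtain for every configuration

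$$\sum_J(-1)^{|J|}(L+|J|b)^D\,(p_{T_JB}-p^*)=0. \tag{8}$$

Let $u\in\mathcal U$, and let $L$ run through a sequence with $u_L\to u$. Fix $0<h\le\delta/r$, and put $b=\lfloor hL\rfloor$ and $s_i=1+ih$. Take any $p'\in K'\cap p^*(\Theta)$, put $z=g(p')$, and condition on $x_L$ from (2).

All the macrostates $p_{T_JB}$ then lie in $K$. Lemma 1 applies to each of the $2^r$ cubes. By a union bound there are configurations for which, simultaneously for all $J$,

$$g(p_{T_JB})\to s_{|J|}^{-D}\,u(s_{|J|})\,z .$$

Apply $\psi$, insert the result in (8), and divide by $L^D$. This gives

$$\sum_{i=0}^r(-1)^i\binom ri\,s_i^D\,\Big[\psi\big(s_i^{-D}u(s_i)z\big)-p^*\Big]=0. \tag{9}$$

Eq. (9) holds for all $z$ in a neighborhood of $0$, because $p^*(\Theta)$ is open. Its first-order term in $z$ yields

$$\sum_{i=0}^r(-1)^i\binom ri\,u(1+ih)=0 .$$

By (7), the $r$-th difference $\Delta_h^ru(s)$ vanishes for all $s>0$ and $0<h\le\delta s/r$. As $h\to0$, $h^{-r}\Delta_h^ru$ converges to $u^{(r)}$ in the sense of distributions. Hence every $u\in\mathcal U$ is a polynomial of degree less than $r$.

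### D. Only one power survives

It remains to exclude that $f$ oscillates between different powers. We argue as in Poincaré's theorem on linear recurrences.

Let $e$ be the largest degree that occurs in $\mathcal U$. By subsequential convergence, for each large $L$ we can choose $\sum_{l\le e}a_l(L)s^l\in\mathcal U$ at uniform distance $o(1)$ from $u_L$ on $[1,4]$. The coefficients are bounded and sum to 1. The identity $u_{2L}(s)=u_L(2s)/u_L(2)$ gives

$$a_l(2L)=2^l a_l(L)/u_L(2)+o(1), \tag{10}$$

where $u_L(2)$ is bounded away from $0$ and $\infty$.

Put $Z(L)=\sum_{l<e}|a_l(L)|/|a_e(L)|$. Some element of $\mathcal U$ has degree $e$, so there is $R\ge1$ with $Z(L)\le R$ for infinitely many $L$. Whenever $Z(L)\le R$ we have $|a_e(L)|\ge1/(1+R)$, and (10) gives

$$Z(2L)\le \tfrac12Z(L)+o(1).$$

Starting from a sufficiently large $L_1$ with $Z(L_1)\le R$, we obtain $Z(2^jL_1)\to0$. Thus $u_{2^jL_1}(s)\to s^e$ locally uniformly.

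Every large $L$ has the form $s_02^jL_1$ with $1\le s_0<2$, and then $u_L(s)=u_{2^jL_1}(s_0s)/u_{2^jL_1}(s_0)$. So $u_L(s)\to s^e$ along all $L$. By (6),

$$f(\lfloor sL\rfloor)/f(L)\to s^n,\qquad n=D-e\le D,$$

locally uniformly in $s$. Hence $\ell(y)=f(\lfloor y\rfloor)/y^n$ is slowly varying. Finally, $n\ge0$ because $f\to\infty$. This proves Theorem 1. ∎

## III. The three entropies of family $n$

### A. The information rate

Let $H_L$ be the Shannon entropy of the microstate in a cube of side $L$, so that the mean information rate is $S_{\rm IT}=H_L/N$. Let the effective phasespace volume $\hat W$ be the least number of microstates that together carry probability at least $1/2$. For a counting MEP, let $M_\eta(p)$ be the number of admissible microstates with $|p(x)-p|\le\eta$, and put

$$S_{\rm MEP}(p)=\lim_{\eta\to0}\ \limsup_{L\to\infty}\ \frac{\log M_\eta(p)}{f(L)} .$$

**Proposition 1.** *For a counting MEP, $S_{\rm MEP}(p^*)=\sigma$ and $\log\hat W\sim\sigma f(L)$. If $f(L)/\log L\to\infty$, which is automatic for $n\geq1$, then also $H_L\sim\sigma f(L)$.*

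*Proof.* The microstates counted by $M_\eta(p^*)$ have total probability tending to 1. Each has probability $\exp\{-f[\sigma+O(\eta)+o(1)]\}$. This gives the first two claims.

For the third, take nested cubes $B_L\subset B_{L+1}\subset\cdots$, and let $\eta$ be smaller than the radius of $K$. Almost surely, a subsequence of the macrostates converges to $p^*$. By (4), consecutive macrostates differ by $O(1/L)$. So if $L$ is large and $|p_{B_L}-p^*|>\eta$, then some $L'\ge L$ has $\eta/2\le|p_{B_{L'}}-p^*|\le\eta$. In this shell $|g|$ is bounded below, and the unconditional form of Lemma 1 gives

$$\tau\equiv P_\theta\big[\,|p_{B_L}-p^*|>\eta\,\big]\le2m\sum_{L'\ge L}e^{-\kappa f(L')}=o(L^{-D}).$$

These microstates contribute at most $\tau N\log W-\tau\log\tau=o(1)$ to $H_L$. The others contribute $f[\sigma+O(\eta)+o(1)]$. Now let $\eta\to0$. ∎

### B. The extensive entropy

Following [2], the extensive entropy is $\sum_x\chi(P_\theta(x))$, with $\chi(y)=y\,\Lambda(\log(1/y))$ and $\Lambda(\log\hat W)\sim N$. Its class $(c,d)$ is defined by the limits [3]

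$$\frac{\chi(\lambda y)}{\chi(y)}\to\lambda^c,\qquad \frac{\chi(y^{1+a})}{y^{ac}\chi(y)}\to(1+a)^d\qquad(y\to0).$$

Consider a counting MEP with $n\ge1$. By Theorem 1 and Proposition 1, $\log\hat W$ is regularly varying in $N$ with index $n/D$. Its asymptotic inverse $\Lambda$ is therefore regularly varying with index $D/n$ [11, Theorem 1.5.12]. Substituting in the two limits gives

$$(c,d)=(1,D/n). \tag{11}$$

For $n=0$ we have $\log\hat W=N^{o(1)}$. So a counting MEP allows $\log\hat W=N^{\gamma+o(1)}$ only if $\gamma D$ is an integer. In three dimensions (11) leaves $d=1$, $3/2$ and $3$. The middle value is the one that Tsallis and Cirto [4] associate with the area law.

### C. The constraints of the MEP

**Theorem 2.** *Let a class obey a MEP with $2n>D$, and let $\theta_0\in\Theta$. Then in a neighborhood of $(p^*(\theta_0),\theta_0)$,*

$$C(p|\theta)=C(p|\theta_0)+\alpha(\theta)+\beta(\theta)\cdot p \tag{12}$$

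*for suitable functions $\alpha$ and $\beta$.*

*Proof.* We now know that $u(s)=s^{D-n}$. For $z$ in a small ball around $0$ put

$$V(s)=s^D[\psi(s^{-n}z)-p^*],\qquad s\ge1 .$$

Eq. (9), with $z$ replaced by $s^{-n}z$, gives $\Delta_h^rV(s)=0$ for $0<h\le\delta s/r$. As before, $V$ is a polynomial. By Taylor's formula,

$$V(s)-s^{D-n}\psi'(0)z=O(s^{D-2n})\to0\qquad(s\to\infty).$$

A polynomial that tends to zero vanishes identically. At $s=1$ we obtain $\psi(z)=p^*+\psi'(0)z$. Thus $\nabla_\theta C(p|\theta)$ is affine in $p$ near $p^*(\theta)$.

By the inverse function theorem with parameters and the openness of $p^*(\Theta)$, the radii of all the balls used can be kept fixed for $\theta$ near $\theta_0$. Integrating $\nabla_\theta C$ from $\theta_0$ to $\theta$ gives (12). ∎

The first term in (12) does not involve $\theta$ and can be absorbed in $w$. What remains is Jaynes' linear constraint. In these families a multiplier cannot couple to a non-linear function of $p$, such as an escort average.

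### D. Summary of the families

The table collects the results. The columns for $S_{\rm IT}$ and $S_{\rm EXT}$ refer to counting MEPs with $f/\log L\to\infty$.

| family | $f$ | $S_{\rm IT}$ | $S_{\rm EXT}$ | constraints |
|---|---|---|---|---|
| $n=D$ | $N\ell$ | $\sigma\ell$ | class $(1,1)$ | locally linear |
| $0<n<D$ | $L^n\ell$ | $\sigma L^{n-D}\ell$ | class $(1,D/n)$ | locally linear if $2n>D$ |
| $n=0$ | $\ell$ | $\sigma\ell/N$ | $\log\hat W=N^{o(1)}$ | not determined here |

For processes, the two families differ in how they continue an atypical history. Observe a long path whose frequencies $p'$ are close to $p^*$, and prolong it by a factor $s\in(1,1+\delta]$. By Lemma 1, the frequencies $p''$ of the longer path satisfy $g(p'')\to s^{-n}g(p')$ in conditional probability.

If $n=1$, then $g$ is affine, and the added segment has frequencies $p^*$, as in a Bernoulli process. If $n=0$, the added segment repeats the observed frequencies $p'$, as in a Pólya urn.

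## IV. Which degrees of freedom occur

### A. The complete list for counting principles

**Theorem 3.** *Let $f(L)/\log L\to\infty$. There is a class on $\mathbb Z^D$ that obeys a counting MEP with $f$ degrees of freedom if and only if $f(L)\sim L^n\ell(L)$, where $n\in\{0,\dots,D\}$ and $\ell$ is slowly varying, non-decreasing if $n=0$, and non-increasing if $n=D$. Two states suffice.*

*Proof of necessity.* By Theorem 1, only the monotonicity remains to be shown. By Proposition 1, $f\sim H_L/\sigma$, and $H_L$ is non-decreasing. The entropy of a rectangular box is concave in each side length, by translation invariance and because conditioning reduces entropy. It vanishes when a side has length zero. Applying this to one side at a time shows that $H_L/L^D$ is non-increasing. ∎

For sufficiency we use two one-dimensional constructions, proved in Appendices A and B. The states are now $0$ and $1$, $p$ is the frequency of ones, and $\Theta=(0,1)$.

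**Lemma 3.** *Let $\ell:[1,\infty)\to(0,1]$ be non-increasing and slowly varying. There is a class on $\mathbb Z$ that obeys a counting MEP with $f=L\ell(L)$, $U=\mathbb R$, $p^*(\theta)=\theta$ and $C(p|\theta)=\theta^2+(1-2\theta)p$.*

**Lemma 4.** *Let $\ell$ be non-decreasing and slowly varying, with $\ell(L)/\log L\to\infty$. There is a stationary random partition of $\mathbb Z$ with the following properties, uniformly over the partitions $\Pi$ that it induces with positive probability on an interval of length $L$.*

*(i) $\Pi$ has $(1+o(1))\ell(L)$ cells, and $\sum_{I\in\Pi}\big|\,|I|/L-1/\ell(L)\big|=o(1)$.*

*(ii) $\Pi$ has a refinement, possibly $\Pi$ itself, whose probability is $e^{-o(\ell(L))}$.*

*Proof of sufficiency.* Constant factors in $f$ can be absorbed in $C$. We first split $\ell$, up to a constant and asymptotic equivalence, as $\ell_\downarrow\ell_\uparrow$. For $n=D$ take $\ell_\uparrow=1$, and for $n=0$ take $\ell_\downarrow=1$. Otherwise use Karamata's representation [11, Theorem 1.3.1], by which $\ell(L)\sim{\rm const}\cdot\exp\int_1^L\varepsilon(y)\,dy/y$ with $\varepsilon(y)\to0$. With $\varepsilon^\pm$ the positive and negative parts, put

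$$\ell_\uparrow=(1+\log L)^2\,e^{\int_1^L\varepsilon^+dy/y},\qquad \ell_\downarrow=(1+\log L)^{-2}\,e^{-\int_1^L\varepsilon^-dy/y}.$$

These satisfy the hypotheses of Lemmas 4 and 3, respectively.

For $n\ge1$, let $\xi$ be the field on $\mathbb Z^n$ whose rows are independent copies of the process of Lemma 3 for $\ell_\downarrow$. Since $C$ is affine in $p$, this field obeys a counting MEP with $f_\xi=L^n\ell_\downarrow$. This settles the case $n=D$. For $n=0$, let $\xi$ be a single Bernoulli variable, with $f_\xi=1$ and $C=-p\log\theta-(1-p)\log(1-\theta)$.

For $n<D$, take the partition of Lemma 4 for $\ell_\uparrow$, and attach an independent copy $\xi^I$ to each cell. Define

$$X_t=\xi^{I}_{t_1,\dots,t_n},\qquad\text{where $I$ is the cell containing } t_{n+1}.$$

This field is translation invariant. Given the induced partition $\Pi$, a microstate $x$ has either probability zero or probability

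$$\exp\Big\{-f_\xi\sum_{I\in\Pi}[C(p_I|\theta)+o(1)]\Big\}=\exp\{-f_\xi\,\ell_\uparrow\,[C(p(x)|\theta)+o(1)]\}.$$

Here $p_I$ is the macrostate of $\xi^I$. We used $p(x)=\sum_I|I|p_I/L$, property (i), and the fact that $C$ is affine. Which of the two alternatives holds does not depend on $\theta$.

If $x$ is possible under $\Pi$, it is possible under every refinement of $\Pi$. By (ii), averaging over $\Pi$ therefore changes the exponent only by $o(\ell_\uparrow)$. This proves (M1) with $w\in\{0,1\}$.

For $n\ge1$, (M2) follows from $E|p_I-\theta|\to0$. For $n=0$ it follows from (i) and Chebyshev's inequality. Condition (M3) and $\sigma>0$ are immediate from the formulas for $C$. ∎

### B. Aging processes

Translation invariance cannot be dropped. Let $0<\gamma<1$, and let $\xi_1,\xi_2,\dots$ be independent draws from a positive distribution $q$. In round $j$ emit $\xi_j$. Then repeat draws in a fixed order, until each of $\xi_1,\dots,\xi_j$ has appeared $\lceil j^{1/\gamma-1}\rceil$ times in total.

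A path of length $N$ contains $j\sim N^\gamma$ draws, and its frequencies equal theirs up to a uniform $o(1)$. Its probability is therefore $\exp\{N^\gamma[\sum_ip_i\log q_i+o(1)]\}$. On initial segments, this non-stationary process obeys a counting MEP with $f=N^\gamma$.

## V. Conclusions

Under (M1)–(M3), translation-invariant systems on $\mathbb Z^D$ fall into exactly $D+1$ families. For counting principles with $n\ge1$, the integer $n$ fixes the exponents of information production and of multiplicity, and the $(c,d)$-class of the extensive entropy. For these systems this answers the closing question of [2] at the level of scaling. The shape of the functional $S_{\rm MEP}(p)$ still varies within a family, as Bernoulli and SSR processes show.

A MEP of this kind with a fractional exponent thus requires broken translation invariance. For processes, the same is true of escort constraints. This agrees with [6], where both features are found in an aging process.

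The proof uses the corners of the cube. We leave open what happens when (M1) is assumed only for balls, and whether non-linear constraints occur for $2n\le D$.

## Appendix A: Proof of Lemma 3

We select admissible words hierarchically, in the tradition of Grillenberger [12]. Put $S(p)=p(1-p)$, so that

$$C(p|\theta)=S(p)+(p-\theta)^2,\qquad 0\le C\le 1\ \text{ for } p\in[0,1]. \tag{A1}$$

Write $f_j=f(2^j)$. Then $f_j\le2^j$, $f_{j+1}\le2f_j$ and $f_{j+1}/f_j\to2$.

**The admissible words.** We construct sets $\mathcal B_j$ of words of length $2^j$, starting from $\mathcal B_0=\{0,1\}$. The subset $\mathcal B_j(k)$ of words with $k$ ones will have exactly

$$M_j(k)=\lceil \exp(f_jS(k2^{-j}))\rceil$$

elements. Let $\mathcal C_{j+1}(k)$ consist of the concatenations of two words of $\mathcal B_j$ with $k$ ones in total, and put $p=k2^{-j-1}$. We use

$$S(p+\eta)+S(p-\eta)=2S(p)-2\eta^2 .$$

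Splitting $k$ as evenly as possible gives $|\mathcal C_{j+1}(k)|\ge e^{2f_jS(p)}$. For odd $k$ this uses the two possible orders, which compensate the loss $2f_j\eta^2\le1/2$. So we can choose $\mathcal B_{j+1}(k)\subset\mathcal C_{j+1}(k)$ of the required size.

Summing over all splittings shows two more facts.

(a) The retained fraction $\pi=M_{j+1}(k)/|\mathcal C_{j+1}(k)|$ is $e^{-o(f_j)}$, uniformly in $k$.

(b) The fraction of $\mathcal C_{j+1}(k)$ in which the frequency of a half differs from $p$ by more than $\eta$ is at most $2^{j+3}e^{-2f_j\eta^2}$.

A *test* at level $j$ is a set $E$ of words of length $2^j$, specified as follows. Cut the positions into consecutive slots of some length $2^i$. In each slot prescribe the word, or its number of ones, or nothing. There are at most $(j+1)5^{2^j}$ tests.

If $\mathcal B_j(k)$ is drawn uniformly at random, then $|E\cap\mathcal B_j(k)|$ is hypergeometric with mean $\lambda=\pi|E\cap\mathcal C_j(k)|$. It deviates from $\lambda$ by $t$ or more with probability at most $2\exp[-t^2/(2\lambda+2t/3)]$ [13, Theorem 2.10]. By a union bound we can therefore fix $\mathcal B_j(k)$ such that, for all tests,

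$$\big|\,|E\cap\mathcal B_j(k)|-\lambda\,\big|\le10\,(\sqrt{\lambda2^j}+2^j). \tag{A2}$$

Call a word admissible if, for every $j$, it occurs in a concatenation of words of $\mathcal B_j$.

**The measures.** Let $\nu_{j,k}$ be the uniform distribution on $\mathcal B_j(k)$. Concatenate independent samples of $\nu_{J,\lfloor\theta2^J\rfloor}$ and shift by a uniform offset modulo $2^J$. Let $P_\theta$ be a weak limit point as $J\to\infty$. It is stationary and vanishes on inadmissible words. The estimates below are uniform in large $J$, so they pass to $P_\theta$.

Let $x$ be admissible of length $L$, with $2^{j-2}<L\le2^{j-1}$. Fix a small $\epsilon<\min(\theta,1-\theta)/2$ and a large integer $T$. Put $i=j-T$ and $b=j+T$. A block of level $b$ consists of $R=4^T$ slots of length $2^i$. All terms $o(\cdot)$ refer to $L\to\infty$ at fixed $\theta,\epsilon,T$, and are uniform in $x$. In particular, $f_a\sim2^af(L)/L$ for $i\le a\le b$.

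**Reduction to level $b$.** Fix the offset and descend from level $J$ to level $b$. At each level, at most two blocks meet the window in which $x$ is observed. To pass from level $a+1$ to level $a$, do two things in each of these blocks.

First, replace $\nu_{a+1,k}$ by the uniform distribution on $\mathcal C_{a+1}(k)$, which is a mixture of products $\nu_{a,k_1}\otimes\nu_{a,k_2}$. By (A2) this changes the probability of seeing $x$ by $O(2^aM_{a+1}(k)^{-1/2})$.

Second, discard the products whose frequencies differ from that of the parent block by more than $\eta_a=\epsilon\,(0.9)^{a-b}/20$. The discarded mass is bounded by (b).

All retained frequencies stay within $\epsilon$ of $\theta$, where $S$ is bounded below. For large $L$ we have $f_a\ge(1.5)^{a-b}f_b$, and hence $f_a\eta_a^2\ge(1.2)^{a-b}\epsilon^2f_b/400$. The errors therefore sum to at most $e^{-\kappa f_b}$, with $\kappa>0$ independent of $T$. For large $T$ this is less than $e^{-3f(L)}$.

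Up to this error, the probability of $x$ is an average of products of at most two probabilities under measures $\nu_{b,k}$, where $\vartheta=k2^{-b}$ satisfies $|\vartheta-\theta|\le\epsilon$.

**Upper bound.** Suppose that a word $y$ fills $l$ complete slots of such a block. Let $p_s$ be the frequencies in the other, *free*, slots. By (A1), and since $C$ is affine,

$$\sum_sS(p_s)=R\,S(\vartheta)-l\,C(p(y)|\vartheta)-\sum_s(p_s-\vartheta)^2. \tag{A3}$$

There are $e^{o(f(L))}$ choices of the $p_s$. Each allows at most $2^R\exp(f_i\sum_sS(p_s))$ completions. Dividing by $M_b(k)$, we see that $y$ has probability at most $\exp[-lf_iC(p(y)|\vartheta)+o(f(L))]$. Complete slots cover all but a fraction $O(2^{-T})$ of $x$. Therefore

$$P_\theta(x)\le\exp\{-f(L)[C(p(x)|\theta)-O(\epsilon+2^{-T})-o(1)]\}. \tag{A4}$$

**Lower bound.** Take an occurrence of $x$ in a concatenation of words of $\mathcal B_j$, and enlarge it to complete slots. This gives a word $y$ of length at most $2^j$, with $l\le2^T$ slots. Place $y$ inside a block of level $b$, at the same position modulo $2^j$. Every dyadic block contained in $y$ then belongs to the set $\mathcal B_a$ of its level.

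Distribute the remaining ones as evenly as possible over the free slots. Then $p_s=\vartheta+O(2^{-T})$. So $S(p_s)$ is bounded below, and the last sum in (A3) is $O(1)$.

We claim that each dyadic sub-block, of level $a\in[i,b]$, can be filled with at least

$$\exp\Big[f_i\sum_{\text{its free slots}}S(p_s)-o(f(L))\Big]$$

words of $\mathcal B_a$ that match these prescriptions. This is clear if $a=i$, or if the sub-block has no free slot. Otherwise we use induction on $a$. The matching words in $\mathcal C_a$ are exactly the concatenations of matching words in the two halves. By (a), the mean $\lambda$ of the corresponding test satisfies the claimed bound. Since there is a free slot, $\lambda/2^a\to\infty$, and (A2) shows that at least $\lambda/2$ words are retained. The induction has $2T$ steps, so the accumulated error is $o(f(L))$.

At $a=b$, Eq. (A3) shows that $y$ has probability at least $\exp[-lf_iC(p(y)|\vartheta)-O(f_i)-o(f(L))]$ under $\nu_{b,k}$. The required offset has probability $2^{-b}=e^{-o(f(L))}$. Hence

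$$P_\theta(x)\ge\exp\{-f(L)[C(p(x)|\theta)+O(\epsilon+2^{-T})+o(1)]\}. \tag{A5}$$

Since $\epsilon$ and $2^{-T}$ can be arbitrarily small, (A4) and (A5) prove (M1).

**Concentration.** Enlarge admissible words to complete slots and use the concavity of $S$. This shows that at most $\exp\{f(L)[S(p)+O(2^{-T})+o(1)]\}$ admissible words have frequency $p$. By (M1) and (A1), their total probability is at most $\exp\{-f(L)[(p-\theta)^2-o(1)]\}$. There are $L+1$ values of $p$, so (M2) follows. Finally, $\partial_p\partial_\theta C=-2$ and $\sigma=\theta(1-\theta)>0$. ∎

## Appendix B: Proof of Lemma 4

**Templates.** We construct words $A_j$ of length $L_j$ in $v_j$ formal variables, each of which occurs equally often. The variables of $A_j$ are arranged in $r_j$ ordered *registers* of equal size. The word $A_0$ is a single variable. As in a Gray code, neighboring copies of a template will differ in at most one register.

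Given $A_j$, put $r=r_j$. Take $r+1$ disjoint ordered groups of variables $G_0,\dots,G_r$, each of the size of a register. Let $A^{(s)}$ be the copy of $A_j$ in which register $a\bmod r$ holds $G_{a\bmod(r+1)}$, for $s\le a<s+r$. The word $A^{(s+1)}$ arises from $A^{(s)}$ by replacing the content of register $s\bmod r$ with the unused group. For an integer $\mu_j\ge1$ define the concatenation

$$A_{j+1}=\prod_{s=0}^{r(r+1)-1}(A^{(s)})^{\mu_j}(A^{(s+1)})^{\mu_j},$$

with registers $G_0,\dots,G_r$. It begins and ends with $A^{(0)}$. Every group is omitted equally often, so all variables again occur equally often. Moreover,

$$L_{j+1}=2\mu_j\,r(r+1)L_j,\qquad v_{j+1}=(1+1/r)\,v_j .$$

The steps are grouped into *stages*. A stage that begins with $R$ registers continues until there are $2R'$, where $R'\in\{R,R+1\}$. As part of its last step, register $a$ is merged with register $a+R'$, for $0\le a<R'$. No two of the original $R$ registers are merged with each other. During a stage the number of variables grows by a factor between 2 and 4.

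**Choice of parameters.** At the start of a stage choose $R'=R+1$ if

$$\ell(2r(r+1)y)/\ell(y)\le(1+1/r)^{1/2} \tag{B1}$$

for all $r\le2R+2$ and all $y$ at least the current length. Otherwise choose $R'=R$. By slow variation the first case occurs infinitely often. Thus $r_j\to\infty$, and (B1) holds with $r=r_j$ and $y=L_j$ for all large $j$.

Let $\mu_j$ be the least positive integer with $\ell(L_{j+1})\ge v_{j+1}$. Put $\zeta_j=\ell(L_j)/v_j$, so that $\zeta_j\ge1$ for $j\geq1$. For large $j$ there are two cases.

- If $\mu_j=1$, then (B1) gives $\zeta_{j+1}\le \zeta_j\,(v_j/v_{j+1})^{1/2}$.
- If $\mu_j\ge2$, then minimality gives $\zeta_{j+1}\le\ell(L_{j+1})/\ell(L_{j+1}/2)=1+o(1)$.

Since $v_j\to\infty$, the second case occurs infinitely often. It follows that $v_j\sim\ell(L_j)$.

**Neighboring copies.** Two adjacent copies of $A_j$ in a later template differ in at most two registers, and in at most one if $j$ begins a stage.

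To see this, note that they lie on either side of a boundary between consecutive copies of some $A_{j'}$, $j'\ge j$, inside a copy of $A_{j'+1}$. Those two copies differ in at most one register. The first and the last copy of $A_j$ in $A_{j'}$ are filled identically. By the merging rule, each register of $A_{j'}$ supplies at most two of their registers, and at most one if $j$ begins a stage.

**The partition.** Put two positions of $A_J$ in the same cell if they carry the same variable. View this partition from a uniformly chosen position, and take a weak limit point as $J\to\infty$. The limit is stationary. Every pattern of positive probability occurs in some template, and a pattern that occurs in $A_j$ has probability at least $1/L_j$.

To prove (i), let $L_{j+1}<L\le L_{j+2}$. The interval lies in two adjacent copies of $A_{j+2}$. It therefore meets at most $v_{j+2}(1+2/r_{j+2})=(1+o(1))v_j$ cells. All but a fraction $2L_j/L=o(1)$ of it is covered by complete copies of $A_j$. Each of these is uniformly distributed over $v_j$ of the cells. Since $v_j\sim\ell(L)$, this gives (i).

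To prove (ii), let $j$ be the first beginning of a stage with $L_j\ge L$. Then $v_{j+1}=O(\ell(L))$, and so

$$\log L_{j+1}=o(\ell(L_{j+1}))=o(\ell(L)).$$

The interval lies in two adjacent copies of $A_j$ that agree outside one register. Inside $A_{j+1}$ there are two adjacent copies that agree outside the same register and in which that register is replaced by the unused group. At the same position, their pattern refines the given one. Its probability is at least $1/L_{j+1}=e^{-o(\ell(L))}$. ∎
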